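\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{The Noise Floor of Bounded-Memory Periodograms under Polynomial Window Misalignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study how fast the noise floor of a spectral estimator can decay when its $M$ windows are not aligned with the signal. The signal is a single tone whose phase is an arbitrary polynomial of fixed degree $d$ in the window index. The noise is i.i.d.\@ across windows, with an unknown rotation-invariant law that has a bounded exponential moment. We consider all estimators that, like an averaged periodogram, make one pass over the data with little memory, here between $C\log M$ and $M^{o(1)}$ bits. We prove that none has a worst-case noise floor below $M^{-1/(2d)-o(1)}$, although unlimited memory gives $O(M^{-1}\log M)$. The exponent $1/(2d)$ is attainable if and only if the Prouhet--Tarry--Escott problem has an ideal solution of size $d$. In particular, it is the exact exponent for all $d\le 10$ and for $d=12$. It is then attained by cross-correlating $2d$ nearby windows, which for $d=1$ is Nelson's method. For these degrees, the same exponent is the threshold for estimating the leading phase coefficient within a short interval, even in known Gaussian noise. The lower bound combines an entropy inequality for the memory states with decoupling for the moment curve.
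\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Nelson \cite{Nelson} modified the averaged periodogram of Bartlett \cite{Bartlett} by multiplying the Fourier transform of each window by the conjugate transform of its neighbor. Magsino \cite{Magsino} recently analyzed the real part of this statistic, the cross-correlation periodogram (CCP). He showed that it is unbiased under any centered i.i.d.\@ noise, and that its noise floor in white Gaussian noise is $O(M^{-1/2})$ after $M$ windows. His analysis assumes that the windows are aligned with the period of the signal. He also showed that a constant slip between windows can erase the signal, explained how to repair that case, and left the study of such corrections open.

Two questions follow. The first is what noise floor is possible when the slip itself changes, as it does when a clock drifts or a source accelerates. The second is whether cross-correlation is the best way to obtain it. The second question needs a constraint on resources. If the whole record is stored, a coherent search over all drifts has a floor of order at most $M^{-1}\log M$. What distinguishes the methods of Bartlett, Welch \cite{Welch} and Nelson is that they are running averages, which discard each window soon after it arrives. We therefore compare them with all estimators that read the windows once and use little memory.

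Our main contribution, Theorem~\ref{main thm}, addresses both questions for a single tone whose misalignment is an arbitrary polynomial of degree $d$, in noise of unknown law. With $M^{o(1)}$ bits of memory, no estimator has a worst-case floor below $M^{-1/(2d)-o(1)}$. This exponent is attained exactly when there are two different lists of $d$ integers whose first $d-1$ power sums agree. Such lists are the ideal solutions of the Prouhet--Tarry--Escott problem, and they are known for $d\le10$ and $d=12$ \cite{BLP,CMSV}. For these degrees a cross-correlation of $2d$ windows has the optimal exponent. For every degree, the size of the smallest Prouhet--Tarry--Escott solution determines the exponent within a factor of four. Behind these statements is Theorem~\ref{tv thm}, which shows that below the threshold the contents of the memory are almost independent of a random drift.

Polynomial-phase signals have a large literature. The standard method of Peleg and Porat \cite{PP} iterates the lag product, and so doubles the number of factors with each degree. Choosing lags that satisfy power-sum equations is the idea behind polynomial Wigner--Ville distributions \cite{BO}, and our estimator is an elementary instance of it. The tradeoff between cost and sensitivity has also been studied for particular families of searches for drifting tones \cite{MBR,Dergachev}. The new part of this work is the lower bound, which places no restriction on the form of the estimator or on its running time.

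Memory lower bounds are known for sparse means and other planted structures \cite{Shamir,BGMNW,GHPS} and for learning parities \cite{Raz,GKLR}. A tone with constant slip is a sparse vector in the Fourier basis, so our case $d=1$ is close to the first group. For higher degrees the closest work that we know is that of Haramaty, Lee and Viola \cite{HLV} and Forbes and Kelley \cite{FK}, who show that bounded independence plus noise fools small-memory algorithms. Their error bounds grow exponentially with the number of bits of memory. Ours grows linearly, and it has the sharp threshold whenever an ideal solution exists. We know of no earlier sharp bound of this kind for any $d\ge2$.

The proof borrows several ideas. We expand the likelihood of the memory state in a Fourier series and separate its terms by weight, as in \cite{FK,KK}. The memory constraint enters through a variant of the entropy proof of Chang's inequality \cite{IMR}. Contributions from different times are combined by the decoupling theorem of Bourgain, Demeter and Guth \cite{BDG}. We apply it through the iteration of Pramanik and Seeger \cite{PS}; see also the decoupling inequalities for cones in \cite{BGHS}.

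Section~\ref{setup} describes the model, the estimator and the memory constraint. Section~\ref{analysis} states and proves the results. Section~\ref{examples} lists the estimators for small degrees, and Section~\ref{discussion} discusses limitations and open questions.

\section{Setup and Preliminaries}\label{setup}

\subsection{Model and Notation}\label{model}

Write $e(t)=e^{2\pi it}$ and $\T=\mathbb R/\Z$. In the misalignment model of \cite{Magsino}, window $m$ consists of $L$ samples of $x(t-\tau_m)+n_m(t)$, where $x$ is $L$-periodic. Let $x$ be a tone in a bin $0<f<L/2$, with Fourier coefficient $X(f)$. The transform of the window in that bin is $e(-f\tau_m/L)X(f)+N_m$. If $\tau_m$ is a polynomial in $m$ of degree at most $d$, the observations take the form
\begin{equation}\label{eq model}
Y_m=\sqrt\rho\,e(p_\theta(m))+N_m,\qquad p_\theta(m)=\sum_{s=0}^d\theta_sm^s,\qquad m=0,\dots,M-1.
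\end{equation}
Here $\rho=|X(f)|^2$ is the power to be estimated and $\theta\in\T^{d+1}$ is unknown. A constant slip corresponds to $d=1$, and a linear drift in frequency to $d=2$.

We work with \eqref{eq model} throughout and take $0\le\rho\le1$. The $N_m$ are i.i.d. We call their law \emph{admissible} if it is invariant under rotations of $\mathbb C$ and $\E e^{|N_m|}\le10$. \emph{Gaussian noise} means the law with density $\pi^{-1}e^{-|z|^2}$, for which $\E e^{|N_m|}\le2\sqrt e$.

The degree $d\ge1$ is fixed and $M\ge2$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. The constants $C_\eps$ and $c_\eps$ may also depend on $\eps$. Integrals over tori use the uniform probability measure.

\subsection{Higher-Order Cross-Correlation Periodograms}\label{ccp}

Let $\nu=\nu_d$ be the least integer for which there are two different multisets of integers $\{a_1,\dots,a_\nu\}$ and $\{b_1,\dots,b_\nu\}$ with
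\begin{equation}\label{pte}
\sum_i a_i^s=\sum_i b_i^s,\qquad s=1,\dots,d-1.
\end{equation}
Determining $\nu$ is the Prouhet--Tarry--Escott problem. Newton's identities give $\nu\ge d$, and a classical counting argument gives $\nu\le d(d-1)/2+1$. A solution of size $d$ is called \emph{ideal}. To our knowledge it is open whether one exists for every $d$; see \cite{BLP,CMSV}.

Fix a solution of size $\nu$. By minimality the two multisets have no common element. The equations are invariant under translation, so we may assume that all entries lie in $\{0,\dots,\ell-1\}$ for some $\ell$. Define
\begin{equation}\label{estimator}
\Psi_m=\prod_{i=1}^\nu Y_{m+a_i}Y^*_{m+b_i},\qquad
\bar\Psi=\frac1{\lfloor M/\ell\rfloor}\sum_{k=0}^{\lfloor M/\ell\rfloor-1}\Psi_{k\ell},\qquad
P^{(d)}=|\bar\Psi|^{1/\nu}.
\end{equation}
For $d=1$ the multisets are $\{0\}$ and $\{1\}$, and $P^{(1)}$ is Nelson's estimator computed on disjoint pairs of windows.

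The purpose of \eqref{pte} is to remove the dependence of the phase on $m$. Rotation invariance gives $\E(z+N_m)^k=z^k$ for all $z\in\mathbb C$ and $k\geq 1$. Hence
\begin{equation}\label{mean}
\E\Psi_m=\rho^\nu e\Big(\sum_i\big[p_\theta(m+a_i)-p_\theta(m+b_i)\big]\Big)=\rho^\nu e(D\theta_d),\qquad D=\sum_i(a_i^d-b_i^d).
\end{equation}
For an ideal solution, Newton's identities show that $D\ne0$.

\subsection{Estimators with Bounded Memory}\label{memory}

An \emph{$S$-bit algorithm}, for $S\ge1$, has states $W_0,\dots,W_M$ in a set with at most $2^S$ elements. The state $W_0$ is fixed. The state $W_{m+1}$ is any measurable function of $m$, $W_m$, $Y_m$ and fresh independent randomness. The output is a function of $W_M$, possibly randomized. Thus the algorithm knows the time, sees each window exactly, and has unlimited computing power.

In white Gaussian noise, the other frequency bins carry independent noise that the algorithm could generate itself. Our lower bounds therefore also cover algorithms that read the raw samples.

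We define the optimal \emph{noise floor} by
\begin{equation}\label{floor}
\mathcal F_d(M,S)=\inf_{P}\ \sup\ \E\big(\sqrt P-\sqrt\rho\,\big)^2.
\end{equation}
The infimum is over nonnegative outputs $P$ of $S$-bit algorithms. The supremum is over $\rho\in[0,1]$, $\theta\in\T^{d+1}$ and admissible noise laws. At $\rho=0$ the risk is $\E P$, the expected level on pure noise studied in \cite{Magsino}. Including $\rho>0$ prevents an estimator from lowering this level by erasing the signal too.

\section{Statistical Analysis of the Noise Floor}\label{analysis}

\subsection{The Optimal Rate of Decay}\label{results}

Set
\begin{equation}\label{kappa}
\kappa=\begin{cases}2d,&\nu=d,\\ \max\{2d+1,\lceil\nu/2\rceil\},&\nu>d.\end{cases}
\end{equation}

\begin{thm}\label{main thm}
Let $d\ge1$ and $\eps>0$.
\begin{itemize}
\item[a.] For every $S\ge1$, $\ \mathcal F_d(M,S)\ge c_\eps S^{-2}M^{-1/\kappa-\eps}$.
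\item[b.] If $S\ge C\log M$, then $\mathcal F_d(M,S)\le CM^{-1/(2\nu)}$. This bound is achieved by $P^{(d)}$ computed in finite precision.
\item[c.] Suppose $C\log M\le S\le M^{o(1)}$ as $M\to\infty$. Then
\[
\mathcal F_d(M,S)=M^{-1/(2d)+o(1)}
\]
if and only if \eqref{pte} has an ideal solution. In particular, this holds for $d\le10$ and for $d=12$.
\end{itemize}
\end{thm}

The lower bound uses the fact that the noise law is unknown. Some such assumption is needed, because a known noise variance can simply be subtracted from Bartlett's estimate. The underlying obstruction, however, is present in known Gaussian noise.

To state it, let $\PP_\theta$ be the law of \eqref{eq model} with Gaussian noise. Let $\PP_*$ be the law obtained when the phases $p_\theta(m)$ are replaced by independent uniform phases. Write $\PP_\theta^W$ and $\PP_*^W$ for the corresponding laws of $W_M$, and $\mathrm{TV}$ for total variation distance.

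\begin{thm}\label{tv thm}
For every $d\ge1$, $\eps>0$, $0<\rho\le1$ and every $S$-bit algorithm,
\begin{equation}
\int_{\T^{d+1}}\mathrm{TV}\big(\PP^W_\theta,\PP^W_*\big)\,d\theta\le C_\eps\,S\sqrt\rho\,M^{1/(2\kappa)+\eps}.
\end{equation}
\end{thm}

When the right side is small, a typical polynomial drift looks to the algorithm like a complete loss of coherence between windows. This also limits realignment.

\begin{corr}\label{realign}
Suppose $\nu=d$, the noise is Gaussian, and $\rho=M^{-a}$ is known, where $a\ge0$. Let $\theta_d$ range over a fixed interval of positive length less than $1/|D|$, with the other coefficients arbitrary. If $a<1/(2d)$, an $O(\log M)$-bit algorithm estimates $\theta_d$ consistently, uniformly in $\theta$. If $a>1/(2d)$, no $M^{o(1)}$-bit algorithm does.
\end{corr}

We prepare the proofs with five lemmas. An algorithm can ignore extra windows, so in proving Theorem~\ref{tv thm} we may assume that $M$ is a power of two. Intervals of time are sets of consecutive integers in $[0,M)$. A \emph{dyadic} interval has the form $[k2^i,(k+1)2^i)$, and $c_J$ denotes the left endpoint of $J$.

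\subsection{Analysis of the Memory States}\label{states}

For now, allow arbitrary phases $\varphi\in\T^M$, so that $Y_m=\sqrt\rho\,e(\varphi_m)+N_m$ with Gaussian noise. The states form a Markov chain. For $I=[m_1,m_2)$, let $T_I^\varphi$ be its transition matrix from time $m_1$ to time $m_2$. The transition matrix under $\PP_*$ is $T_I^*=\int T^\varphi_I\,d\varphi$. These matrices all have the same zero entries, since Gaussian densities are positive.

From here on the states are drawn under $\PP_*$, with expectation $\E_*$. Put
\begin{equation}
\partial I=(W_{m_1},W_{m_2}),\qquad R_I(\varphi)=\frac{T^\varphi_I(\partial I)}{T^*_I(\partial I)}.
\end{equation}
We call a function of $\partial I$ \emph{centered} if its conditional mean given $W_{m_1}$ is zero. For each $\varphi$, the variable $R_I(\varphi)-1$ is centered. Also $\int R_I\,d\varphi=1$. If $I$ is partitioned into intervals $J$, the Chapman--Kolmogorov equation reads
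\begin{equation}\label{ck}
R_I=\E_*\Big[\prod_JR_J\,\Big|\,\partial I\Big].
\end{equation}

Expand $R_I(\varphi)=\sum_h\widehat R_I(h)e(h\cdot\varphi)$, where $h$ ranges over integer vectors supported in $I$. The \emph{weight} of $h$ is $\sum_m|h_m|$. Let $R_I^{(j)}$ be the sum of the terms of weight $j$. It is real, it equals $1$ for $j=0$, and its coefficients are centered for $j\ge1$. By \eqref{ck},
\begin{equation}\label{lift}
\widehat R_I(h)=\E_*[\widehat R_J(h)\mid\partial I]\qquad\text{if $h$ is supported in $J\subset I$.}
\end{equation}

Consider a single window $I=\{m\}$. The likelihood ratio of $Y_m=y$ with respect to $\PP_*$ is $\exp(2\sqrt\rho\,\mathrm{Re}[y^*e(\varphi_m)])$ divided by its average over $\varphi_m$. With $z=\sqrt\rho\,|y|$, its Fourier coefficients of order $\pm j$ have modulus
\[
\sum_{k\ge0}\frac{z^{2k+j}}{k!\,(k+j)!}\Big/\sum_{k\ge0}\frac{z^{2k}}{k!^2}\le\frac{z^j}{j!}.
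\]
By Bayes' rule, $R_I$ is the conditional mean of this ratio given $\partial I$. Therefore
\begin{equation}\label{leaf}
\sup_\varphi\big|R^{(j)}_{I}\big|\le\frac{2\rho^{j/2}}{j!}\,\E_*\big[|Y_m|^j\mid\partial I\big],\qquad I=\{m\}.
\end{equation}

For a random variable $\xi\ge0$ and a number $B$, we write $\xi\prec B$ if
\[
(\E_*\xi^r)^{1/r}\le C_{\eps,r}M^\eps B\qquad\text{for all $\eps>0$ and $1\le r<\infty$},
\]
uniformly in $M$, $S$, $\rho$, the algorithm and the intervals involved. This relation is preserved by products, square roots, conditional expectations and sums of $O(\log M)$ terms. Taking $r$ large shows that it is also preserved by maxima of at most $M$ terms.

The next lemma is the only place where the memory bound is used. Its bound has no factor for the number of subintervals.

\begin{lemma}\label{entropy lemma}
Partition $I$ into intervals $J$. For each $J$, let $U_J$ be a centered function of $\partial J$ with values in a normed space, and suppose $\|U_J\|\prec B$. Then
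\begin{equation}
\Big(\sum_J\big\|\E_*[U_J\mid\partial I]\big\|^2\Big)^{1/2}\prec\sqrt S\,B.
\end{equation}
\end{lemma}

\begin{proof}
Fix the value $(a,b)$ of $\partial I$. Started from $a$, the states at the division points form a Markov chain with transition matrices $T^*_J$. Conditioned to end at $b$, they form another Markov chain, with transition matrices $Q_J$. The relative entropy of the second chain with respect to the first is $\Lambda=-\log T^*_I(a,b)$. By the chain rule,
\[
\Lambda=\sum_J\Lambda_J,\qquad \Lambda_J=\E_*\big[\mathrm{KL}\big(Q_J(w_J,\cdot)\,\|\,T^*_J(w_J,\cdot)\big)\,\big|\,\partial I=(a,b)\big],
\]
where $w_J$ is the state at the start of $J$.

Probability vectors satisfy $\sum(\sqrt Q-\sqrt T)^2\le\mathrm{KL}(Q\|T)$. By Cauchy--Schwarz it follows that
\[
\Big\|\sum_w(Q(w)-T(w))U(w)\Big\|^2\le2\,\mathrm{KL}(Q\|T)\sum_w(Q(w)+T(w))\|U(w)\|^2.
\]
Apply this to the rows of $Q_J$ and $T_J^*$ at $w_J$. The mean of $U_J$ under the second row is zero. Averaging over $w_J$ and using Cauchy--Schwarz again gives
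\[
\big\|\E_*[U_J\mid\partial I]\big\|^2\le2\Lambda_J\,\E_*[\xi\mid\partial I],\qquad
\xi=\max_J\big(\|U_J\|^2+\E_*[\|U_J\|^2\mid w_J]\big).
\]
The sum over $J$ is thus at most $2\Lambda\,\E_*[\xi\mid\partial I]$, and $\xi\prec B^2$. Since there are at most $2^S$ possible final states, $\PP_*(\Lambda>S+t)\le e^{-t}$. Hence $\Lambda\prec S$, and the lemma follows.
\end{proof}

\subsection{Analysis of Terms of Low Weight}\label{low}

We now substitute $\varphi_m=p_\theta(m)$ and write $\|\cdot\|_q$ for the norm of $L^q(\T^{d+1},d\theta)$. For an integer $c$, define the moments
\[
\mu_s(h;c)=\sum_mh_m(m-c)^s,\qquad \mu(h;c)=(\mu_0(h;c),\dots,\mu_d(h;c)).
\]
The character $e(h\cdot\varphi)$ becomes $e(\mu(h;0)\cdot\theta)$. A change of center acts by
\begin{equation}\label{recenter}
\mu_s(h;c)=\sum_{i\le s}\binom si(c'-c)^{s-i}\mu_i(h;c'),
\end{equation}
which is an automorphism of $\Z^{d+1}$.

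Let $C_0$ be a sufficiently large constant depending on $d$. We say that a vector $h$ of weight at most $2d$ is \emph{$r$-localized on $J$} if it is supported in $J$ and
\begin{equation}\label{localized}
0<\max_{s\le d}\frac{|\mu_s(h;c_J)|}{|J|^s}\le C_0\max_{s\le r}\frac{|\mu_s(h;c_J)|}{|J|^s}.
\end{equation}
When $r<d$, this means that the frequency $\mu(h;0)$ reveals roughly where $J$ is. The vector of an ideal solution has weight $2d$ and lacks this property, since all of its translates have the same frequency. The next lemma shows that no vector of smaller weight behaves in that way.

\begin{lemma}\label{local lemma}
Let $h$ have weight $j\ge1$ and be supported in a dyadic interval $J$.
\begin{itemize}
\item[(a)] If $j<2d$, then $h$ is $r_j$-localized on $J$, where $r_j=j/2$ for even $j$ and $r_j=0$ for odd $j$.
\item[(b)] If $j=2d$ and $\nu>d$, then $h$ is $(d-1)$-localized on any dyadic interval $J^+\supset J$ of length $|J|^d$.
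\end{itemize}
\end{lemma}

\begin{proof}
Write $\mu_s=\mu_s(h;c_J)$, so that $|\mu_s|\le j|J|^s$.

(a) If $\mu_0\ne0$, then $|\mu_0|\ge1$ and $h$ is $0$-localized, hence $r_j$-localized. This covers all odd $j$. If $\mu_0=0$, then $j=2r$. After rescaling $J$, the positive and negative parts of $h$ are two different multisets $\{x_i\}$ and $\{y_i\}$ of $r$ points in $[0,1]$, and
\[
\mu_s|J|^{-s}=\sum_ix_i^s-\sum_iy_i^s.
\]
By Newton's identities these numbers cannot all vanish for $s\le r$. By the same identities, each higher power sum of $r$ variables is a fixed polynomial in the first $r$ power sums. That polynomial is Lipschitz on $[0,r]^r$, which gives \eqref{localized}.

(b) If $\mu_0,\dots,\mu_{d-1}$ all vanished, the two parts of $h$ would form an ideal solution. So the first nonzero moment has an index $r\le d-1$, and $|\mu_r|\ge1$. For $r<s\le d$,
\[
|\mu_s|\le2d\,|J|^d\le2d\,|\mu_r|\,|J^+|^{s-r}.
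\]
By \eqref{recenter}, moving the center to $c_{J^+}$ leaves $\mu_0,\dots,\mu_r$ unchanged and preserves this bound up to a constant.
\end{proof}

We use the following form of the decoupling theorem \cite{BDG}; see \cite[Chapter 12]{Demeter} for this formulation and the full range of $q$. Let $\Gamma_k(u)=(u,\dots,u^k)$, let $2\le q<\infty$, and put
\[
\gamma(k,q)=\max\Big\{0,\ \frac12-\frac{k(k+1)}{2q}\Big\}.
\]
Suppose that $f_0,\dots,f_{K-1}$ are Schwartz functions on $\mathbb R^k$, and that $\widehat f_i$ is supported within distance $K^{-k}$ of $\Gamma_k([i/K,(i+1)/K])$. Then
\begin{equation}\label{bdg}
\Big\|\sum_if_i\Big\|_{L^q}\le C_{k,q,\eps}K^{\gamma(k,q)+\eps}\Big(\sum_i\|f_i\|_{L^q}^2\Big)^{1/2}.
\end{equation}
The case $k=1$ follows from Plancherel's theorem and interpolation.

Inequality \eqref{bdg} also holds for trigonometric polynomials $f_i$ on $\T^{d+1}$, provided that one linear map $\pi:\mathbb R^{d+1}\to\mathbb R^k$ sends the frequencies of each $f_i$ to within $K^{-k}/2$ of its arc. To see this, apply \eqref{bdg} to $x\mapsto f_i(\theta+\pi^{\mathsf T}x)\psi(x)$, where $\psi\ne0$ is a Schwartz function with sufficiently small Fourier support. Then take the $L^q$ norm in $\theta$, and use translation invariance and Minkowski's inequality.

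\begin{lemma}\label{dec lemma}
Fix $0\le r\le d-1$ and $2\le q<\infty$. Partition a dyadic interval $I$ into dyadic intervals $J$ of length $\Delta$. Let $F_J$ be a linear combination of characters $e(\mu(h;0)\cdot\theta)$ with $h$ $r$-localized on $J$. Then
\begin{equation}
\Big\|\sum_JF_J\Big\|_q\le C_{q,\eps}M^\eps\Big(\frac{|I|}\Delta\Big)^{\gamma(d-r,q)}\Big(\sum_J\|F_J\|_q^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $K$ be the least power of two that exceeds both $M^\eps$ and a large constant, and set $\eta=K^{-d-1}$. Since $\eps$ is arbitrary, we may lose a total factor of $(K\log M)^C$.

We first make the moments nearly constant. Divide the integers in $[-2dM^d,2dM^d]$ into $\{0\}$ and $O(\eta^{-1}\log M)$ intervals, in each of which any two elements have a ratio within $\eta$ of $1$. Products of these sets form at most $(K\log M)^C$ boxes in $\Z^{d+1}$. Keeping only the terms of $F_J$ with $\mu(h;c_J)$ in a given box increases its norm by a factor of at most $C(\log M)^{d+1}$. Indeed, after the automorphism \eqref{recenter}, this operation is convolution with a product of modulated Dirichlet kernels. We may therefore assume that all the vectors $\mu(h;c_J)$ that occur, for all $J$, lie in one box. Let $\bar\mu$ be one of them.

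Now split $I$ repeatedly into $K$ equal parts until the length is $\Delta$. The last step may have fewer parts. At a step that splits intervals of length $\lambda$, put $w_s=|\bar\mu_s|\lambda^{-s}$. Call the step \emph{good} if it has $K$ parts and there is an index $s_0$ with $w_s\le\eta w_{s_0}$ for all $s\ne s_0$. The ratio of two nonzero $w_s$ changes monotonically, by a factor of at least $K$ per step. Thus at most $C$ steps are not good. Each of these costs at most $\sqrt K$, by the triangle and Cauchy--Schwarz inequalities.

Consider a good step. We have $s_0\le r$. Otherwise \eqref{localized} and $\lambda\ge\Delta$ would give some $s\le r$ with $w_{s_0}\le C_0w_s\le C_0\eta w_{s_0}$, which is impossible. Let $I'$ be an interval of length $\lambda$ that is being split, let $J\subset I'$, and put $u=(c_J-c_{I'})/\lambda$. For $s>s_0$ and any $h$ that occurs in $F_J$, equation \eqref{recenter} gives
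\[
\frac{\lambda^{s_0-s}\mu_s(h;c_{I'})}{\binom s{s_0}\bar\mu_{s_0}}=u^{s-s_0}+O(\eta).
\]
The left sides, for $s=s_0+1,\dots,d$, are linear functions of $\mu(h;0)$ that do not depend on $J$. They map the frequencies of $F_J$ to within $O(\eta)$ of $\Gamma_{d-s_0}(u)$. Hence \eqref{bdg} splits the sum over $I'$ into its $K$ parts, at a cost of at most $C_{q,\eps}K^{\gamma(d-r,q)+\eps}$. There are at most $1+1/\eps$ steps, and multiplying their costs proves the lemma.
\end{proof}

We can now bound every term of weight less than $\kappa$.

\begin{lemma}\label{low lemma}
For $1\le j<\kappa$ put $q_j=2\kappa/j$. For every dyadic interval $I$,
\begin{equation}\label{low bound}
\big\|R_I^{(j)}\big\|_{q_j}\prec S^{j-1/2}\rho^{j/2}|I|^{1/q_j}.
\end{equation}
\end{lemma}

\begin{proof}
For dyadic $J$, let $U_J^{(j)}$ consist of the terms of $R_J^{(j)}$ for which $J$ is the smallest dyadic interval containing the support of $h$. It is centered. By \eqref{lift},
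\begin{equation}\label{scales}
R_I^{(j)}=\sum_{\Delta}\ \sum_{J\subset I,\ |J|=\Delta}F_J,\qquad F_J=\E_*\big[U_J^{(j)}\mid\partial I\big],
\end{equation}
where $\Delta$ takes $O(\log M)$ values. If $|J|=1$, then $\sup_\varphi|U_J^{(j)}|\prec\rho^{j/2}$ by \eqref{leaf}. If $J$ has halves $J'$ and $J''$, then \eqref{ck} gives
\begin{equation}\label{split}
U_J^{(j)}=\sum_{i=1}^{j-1}\E_*\big[R^{(i)}_{J'}R^{(j-i)}_{J''}\mid\partial J\big].
\end{equation}
We treat the three possible values of $\kappa$ in turn.

\emph{Case 1: $\kappa=2d$.} We claim that, with $\omega=1$,
\begin{equation}\label{numerology}
\gamma(d-r_j,q_j)\le\omega/q_j\qquad\text{for }1\le j<2d.
\end{equation}
Writing $k=d-r_j$, this is the inequality $q_j\le k(k+1)+2\omega$. For odd $j$ we have $q_j\le4d\le d(d+1)+2$. For $j=2r$ we have $q_j=2+2k/r\le2+k(k+1)$. This proves the claim.

We deduce from \eqref{numerology}, by induction on $j$, that
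\begin{equation}\label{induction}
\big\|R_I^{(j)}\big\|_{q_j}\prec S^{j-1/2}\rho^{j/2}|I|^{\omega/q_j}\qquad\text{for }1\le j<2d.
\end{equation}
Assume this for all smaller weights. Since $1/q_j=1/q_i+1/q_{j-i}$, H\"older's inequality in \eqref{split} gives $\|U_J^{(j)}\|_{q_j}\prec S^{j-1}\rho^{j/2}|J|^{\omega/q_j}$. This bound also holds when $|J|=1$. Lemma~\ref{entropy lemma} then yields
\begin{equation}\label{squares}
\Big(\sum_{|J|=\Delta}\|F_J\|_{q_j}^2\Big)^{1/2}\prec S^{j-1/2}\rho^{j/2}\Delta^{\omega/q_j}.
\end{equation}
By Lemmas~\ref{local lemma}(a) and \ref{dec lemma} and by \eqref{numerology}, the norm of $\sum_{|J|=\Delta}F_J$ exceeds the left side by a factor of at most $C_\eps M^\eps(|I|/\Delta)^{\omega/q_j}$. Summing over $\Delta$ proves \eqref{induction}, and hence the lemma in this case.

\emph{Case 2: $\nu>d$ and $\kappa=2d+1$.} The ideal solutions in Table~\ref{table} show that $d\ge6$. Now \eqref{numerology} holds with $\omega=1/2$. For odd $j$, we have $q_j\le4d+2\le d(d+1)$. For $j=2r$, we need $2+(2k+1)/r\le k(k+1)+1$. This is true for $k\ge2$, and it is true for $k=1$ because then $r\ge3$. So \eqref{induction} holds with $\omega=1/2$, and only $j=2d$ remains.

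Put $q=q_{2d}=2+1/d$. The proof of \eqref{squares} used only smaller weights, so that bound holds for $j=2d$, with $\omega/q\le1/4$. Group the intervals $J$ into dyadic intervals of length $\Delta^+=\min\{\Delta^d,|I|\}$. Summing within the groups costs $(\Delta^+/\Delta)^{1/2}$ by Cauchy--Schwarz, and
\[
\Delta^{1/4}(\Delta^+/\Delta)^{1/2}\le(\Delta^+)^{1/2-1/(4d)}\le(\Delta^+)^{1/q}.
\]
If there is more than one group, Lemmas~\ref{local lemma}(b) and \ref{dec lemma} apply to the sum over groups. Since $\gamma(1,q)\le1/q$, the cost is at most $C_\eps M^\eps(|I|/\Delta^+)^{1/q}$. This proves \eqref{low bound}.

\emph{Case 3: $\kappa=\lceil\nu/2\rceil$.} First take norms with respect to independent uniform phases $\varphi$. For fixed states, the $F_J$ of a given length are then independent with mean zero. The Marcinkiewicz--Zygmund inequality gives
\[
\Big\|\sum_JF_J\Big\|_{L^q(d\varphi)}\le C_q\Big(\sum_J\|F_J\|^2_{L^q(d\varphi)}\Big)^{1/2},\qquad 2\le q<\infty.
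\]
Repeat the induction on $j$ for all $q$ at once. Use this inequality in place of Lemma~\ref{dec lemma}, and use $L^{2q}$ norms for the factors in \eqref{split}. We obtain $\|R_I^{(j)}\|_{L^q(d\varphi)}\prec S^{j-1/2}\rho^{j/2}$ for each fixed $q$.

Choose $q=2\lceil\kappa/j\rceil\ge q_j$. Every character in $(R_I^{(j)})^q$ has weight at most $qj\le4\kappa-4<2\nu$. By the definition of $\nu$, a nonzero $h$ of such weight has $\mu(h;0)\ne0$. Thus the integrals of $(R_I^{(j)})^q$ over $\theta$ and over $\varphi$ are equal, and \eqref{low bound} follows.
\end{proof}

\subsection{Analysis of Terms of High Weight}\label{high}

The remaining terms are treated together. We divide their sum into a part that is small in mean square and a part, coming from rare events, that is small in mean. In this subsection $\E$ averages over the states under $\PP_*$ and over an independent uniform $\theta$. Conditional expectations $\E_*$ are taken with $\theta$ fixed.

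\begin{lemma}\label{high lemma}
Suppose that $\beta\ge\rho^\kappa$, and that $\E|R_I^{(j)}|^{2\kappa/j}\le\beta|I|$ for all dyadic $I$ and all $1\le j<\kappa$. Then
\begin{equation}
\E\big|R_{[0,M)}-1\big|\le C_\eps M^\eps(\beta M)^{1/(2\kappa)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $K$ be the least power of two with $K\ge M^\eps$. Form a tree with root $[0,M)$ by dividing each interval into $K$ equal parts, or into single windows if its length is less than $K$. The depth is at most $1+1/\eps$. Put $A_I=\sum_{1\le j<\kappa}R_I^{(j)}$. For each node we construct centered functions $H_I$ and $Z_I$ of $\partial I$ and $\theta$ such that
\begin{equation}\label{decomp}
R_I=1+A_I+H_I+Z_I.
\end{equation}
At a leaf, take $Z_I=0$. Then $\E H_I^2\le C\rho^\kappa\le C\beta$ by \eqref{leaf}. At a node $I$ with children $J$, we will obtain
\begin{align}
\E H_I^2&\le C\sum_J\E H_J^2+K^C\beta|I|,\label{rec H}\\
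\E|Z_I|&\le C\sum_J\E|Z_J|+K^C\Big(\beta|I|+\sum_J\E H_J^2\Big).\label{rec Z}
\end{align}

Suppose that \eqref{decomp} is given for the children. Define
\[
u_J=\max_{1\le j<\kappa}|R_J^{(j)}|^{1/j},\qquad u=\max_Ju_J,\qquad \Xi=\sum_J\big(u_J^{2\kappa}+H_J^2\big).
\]
The hypothesis gives $\sum_J\E u_J^{2\kappa}\le\kappa\beta|I|$. Let $\eta=1/(\kappa K^2)$, let $G_J$ be the event that $u_J\le\eta$ and $|H_J|\le\eta$, and let $G=\bigcap_JG_J$. On $G_J$ we have $|A_J|+|H_J|\le K^{-2}$, and in all cases $|A_J|+|H_J|\le\kappa(1+\Xi)$. Outside $G$ we have $\Xi\ge\eta^{2\kappa}$, so
\begin{equation}\label{rare}
(1+\Xi)\mathbf 1_{G^c}\le K^C\,\Xi.
\end{equation}

First we truncate the product in \eqref{ck}. Let $\widetilde R_J=1+(A_J+H_J)\mathbf 1_{G_J}$ and $\Pi=\prod_J\widetilde R_J$. Ordering the children by time,
\[
\prod_JR_J-\Pi=\sum_J\Big(\prod_{J'<J}\widetilde R_{J'}\Big)\Big(Z_J+(A_J+H_J)\mathbf 1_{G_J^c}\Big)\prod_{J'>J}R_{J'}.
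\]
In each term the first product lies in $[0,2]$. The last product is nonnegative, and it has conditional mean one given $\theta$ and the states up to the end of $J$. By \eqref{rare},
\begin{equation}\label{truncation}
\E\Big|\prod_JR_J-\Pi\Big|\le2\sum_J\E|Z_J|+K^C\,\E\Xi.
\end{equation}

Next we expand $\Pi$. Multiply out $\prod_J(1+A_J)$ into products of the $R_J^{(i)}$, and let $B$ be the sum of the products of total weight $1,\dots,\kappa-1$. Weights add over disjoint intervals, so \eqref{ck} gives $\E_*[B\mid\partial I]=A_I$. There are at most $K^j$ products of total weight $j$, each of modulus at most $u^j$. Hence $|B|\le K^C(1+\Xi)$. On $G$ we have $Ku\le1/2$, and so
\[
\Big|\prod_J(1+A_J)-1-B\Big|\le2(Ku)^\kappa.
\]
Also, on $G$,
\[
\Pi-\prod_J(1+A_J)=\sum_JH_J\prod_{J'<J}\widetilde R_{J'}\prod_{J'>J}(1+A_{J'}),
\]
and the coefficient of each $H_J$ is within $2/K$ of $1$. Define $V=\Pi-1-B-\sum_JH_J$. Using \eqref{rare} outside $G$, we conclude that
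\begin{equation}\label{V bound}
|V|\mathbf 1_G\le2(Ku)^\kappa+\frac2K\sum_J|H_J|,\qquad |V|\mathbf 1_{G^c}\le K^C\,\Xi.
\end{equation}

Now set
\[
H_I'=\E_*\Big[\sum_JH_J+V\mathbf 1_G\,\Big|\,\partial I\Big],\qquad
Z_I'=\E_*\Big[\prod_JR_J-\Pi+V\mathbf 1_{G^c}\,\Big|\,\partial I\Big].
\]
Their sum is $R_I-1-A_I$. For each $\theta$ the $H_J$ are martingale differences, so $\E(\sum_JH_J)^2=\sum_J\E H_J^2$. Together with \eqref{truncation} and \eqref{V bound}, this proves \eqref{rec H} and \eqref{rec Z} for $H_I'$ and $Z_I'$. Obtain $H_I$ and $Z_I$ by subtracting from each its conditional mean given the initial state. Their sum was already centered, so \eqref{decomp} holds. This operation does not increase the mean square of the first function, and it at most doubles the absolute mean of the second. The construction is complete.

The first terms on the right of \eqref{rec H} and \eqref{rec Z} carry no power of $K$. We iterate \eqref{rec H} through the tree, and then \eqref{rec Z}. This gives $\E H_I^2+\E|Z_I|\le C_\eps K^C\beta|I|$, with an exponent $C$ that does not depend on $\eps$. At the root,
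\[
\E|R_{[0,M)}-1|\le\sum_{j=1}^{\kappa-1}(\beta M)^{j/(2\kappa)}+C_\eps K^C\big((\beta M)^{1/2}+\beta M\big).
\]
If $\beta M\le1$, the lemma follows after rescaling $\eps$. Otherwise it follows from $\E|R_{[0,M)}-1|\le2$.
\end{proof}

\subsection{Proofs of the Main Results}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{tv thm}]
Since $W_0$ is fixed, the integral in the theorem equals $\frac12\int\E_*|R_{[0,M)}-1|\,d\theta$. By Lemma~\ref{low lemma}, the hypothesis of Lemma~\ref{high lemma} holds with $\beta=C_\eps M^\eps(S^2\rho)^\kappa$. That lemma gives the result after rescaling $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main thm}]
For part a, take $\rho=c_\eps S^{-2}M^{-1/\kappa-\eps}$ with $c_\eps$ small. Theorem~\ref{tv thm}, applied with $\eps/2$, gives a $\theta$ with $\mathrm{TV}(\PP_\theta^W,\PP_*^W)\le1/2$. Under $\PP_*$ the $Y_m$ are i.i.d.\@ and rotation invariant, with $\E_*e^{|Y_m|}\le2e^{3/2}<10$. Thus $\PP_*$ is an instance of \eqref{eq model} with admissible noise and no signal. Any output $P$ satisfies
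\[
\PP_*(P\ge\rho/4)+\PP_\theta(P<\rho/4)\ge1/2.
\]
On each of these events the corresponding loss is at least $\rho/4$. One of the two risks is therefore at least $\rho/16$.

For part b, we may assume $M\ge\ell$. The variables $\Psi_{k\ell}$ are independent and have variance at most $C$. By \eqref{mean},
\begin{equation}\label{concentration}
\E\big|\bar\Psi-\rho^\nu e(D\theta_d)\big|\le CM^{-1/2}.
\end{equation}
To work in finite precision, replace $Y_m$ by zero if $|Y_m|>M$, and otherwise round it to $M^{-1}\Z[i]$. This changes $Y_m$ by $O(1/M)$ in every fixed $L^r$ norm. By H\"older's inequality, \eqref{concentration} remains valid. The current partial product and the running sum can now be stored exactly in $C\log M$ bits. The function $t\mapsto t^{1/(2\nu)}$ is subadditive, so Jensen's inequality gives
\[
\E\big(\sqrt{P^{(d)}}-\sqrt\rho\,\big)^2\le\E\big|\bar\Psi-\rho^\nu e(D\theta_d)\big|^{1/\nu}\le CM^{-1/(2\nu)}.
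\]

For part c, the exponents in parts a and b agree when $\nu=d$. When $\nu>d$, part a gives $\mathcal F_d(M,S)\ge M^{-1/(2d+1)-o(1)}$, which rules out the exponent $1/(2d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{realign}]
If $a<1/(2d)$, the error in \eqref{concentration} is $o(\rho^d)$. The argument of $\bar\Psi$ then estimates $D\theta_d$ modulo $1$, and this determines $\theta_d$ on the given interval $\Theta$. If $a>1/(2d)$, draw $\theta$ uniformly subject to $\theta_d\in\Theta$. By Theorem~\ref{tv thm}, the joint law of $\theta$ and $W_M$ is within $o(1)$ of a product law. Any estimate therefore lies within $|\Theta|/4$ of $\theta_d$ with probability at most $1/2+o(1)$.
\end{proof}

\section{Examples and Comparison}\label{examples}

Table~\ref{table} lists classical ideal solutions for $d\le5$. Each can be checked directly in \eqref{pte}. For example, under cubic misalignment the optimal exponent is obtained by averaging
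\[
Y_mY_{m+4}Y_{m+5}\,Y^*_{m+1}Y^*_{m+2}Y^*_{m+6}
\]
and taking the cube root of the modulus.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|l|c|c|}
\hline
$d$ & $\{a_i\}$ & $\{b_i\}$ & Optimal exponent & Iterated lag product\\
\hline
1 & $0$ & $1$ & $1/2$ & $1/2$\\
2 & $0,3$ & $1,2$ & $1/4$ & $1/4$\\
3 & $0,4,5$ & $1,2,6$ & $1/6$ & $1/8$\\
4 & $0,4,7,11$ & $1,2,9,10$ & $1/8$ & $1/16$\\
5 & $0,4,8,16,17$ & $1,2,10,14,18$ & $1/10$ & $1/32$\\
\hline
\end{tabular}
\caption{Lags for $P^{(d)}$, and exponents of decay of the noise floor with between $C\log M$ and $M^{o(1)}$ bits of memory.}
\label{table}
\end{table}

The last column refers to applying Nelson's lag product $d$ times and then averaging. This is \eqref{estimator} with a solution of size $2^{d-1}$, so its exponent is $2^{-d}$. By Theorem~\ref{main thm}, it has the optimal exponent for $d=1$ and $d=2$ and for no larger degree.

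With unlimited memory one can instead take $\sqrt P=\max_\theta|M^{-1}\sum_mY_me(-p_\theta(m))|$. Its distance from $\sqrt\rho$ is at most the same maximum computed from the noise alone. Conditioning on the $|N_m|$ and applying Hoeffding's inequality on a grid of $M^C$ values of $\theta$ bounds the risk by $CM^{-1}\log M$. The dependence of the exponent on $d$ is therefore caused by the limit on memory.

\section{Discussion and Future Work}\label{discussion}

Theorem~\ref{main thm} shows that the $M^{-1/2}$ decay found in \cite{Magsino} is the best possible, up to $M^{o(1)}$, for a one-pass estimator with $M^{o(1)}$ bits that must tolerate an unknown constant slip and an unknown noise law. Each further degree of misalignment raises the reciprocal of the exponent by two, as long as ideal solutions exist. The existence of ideal solutions of every size is equivalent to the statement that this pattern continues for all $d$. We do not settle that number-theoretic question. For a degree without an ideal solution, we show only that the exponent lies between $1/(2\nu)$ and $1/\kappa$.

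Several other questions remain. We have not optimized the power of $S$, so the tradeoff is open when the memory is a fixed power of $M$. The lower bound holds on any fixed set of coefficients of positive measure, but it does not give the optimal floor for drifts whose coefficients are known to shrink polynomially with $M$. The proof also uses the Markov property of a single pass. Finally, Corollary~\ref{realign} concerns consistent estimation of the leading coefficient. Recovering the phase of every window requires far greater accuracy, and we do not know whether it is possible at the same threshold.

\begin{thebibliography}{99}

\bibitem{Nelson} D.~Nelson, Special purpose correlation functions for improved signal detection and parameter estimation, in: Proc. IEEE ICASSP, Vol.~4, 1993, pp.~73--76.

\bibitem{Bartlett} M.~S. Bartlett, Periodogram analysis and continuous spectra, Biometrika 37 (1950) 1--16.

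\bibitem{Magsino} M.~Magsino, Cross-correlation periodograms with decaying noise floor for power spectral density estimation, arXiv:2603.20624 (2026).

\bibitem{Welch} P.~D. Welch, The use of fast Fourier transform for the estimation of power spectra, IEEE Trans. Audio Electroacoust. 15 (1967) 70--73.

\bibitem{BLP} P.~Borwein, P.~Lison\v{e}k, C.~Percival, Computational investigations of the Prouhet--Tarry--Escott problem, Math. Comp. 72 (2003) 2063--2070.

\bibitem{CMSV} D.~Coppersmith, M.~J. Mossinghoff, D.~Scheinerman, J.~M. VanderKam, Ideal solutions in the Prouhet--Tarry--Escott problem, Math. Comp. 93 (2024).

\bibitem{PP} S.~Peleg, B.~Porat, Estimation and classification of polynomial-phase signals, IEEE Trans. Inform. Theory 37 (1991) 422--430.

\bibitem{BO} B.~Boashash, P.~O'Shea, Polynomial Wigner--Ville distributions and their relationship to time-varying higher order spectra, IEEE Trans. Signal Process. 42 (1994) 216--220.

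\bibitem{MBR} N.~Meinshausen, P.~Bickel, J.~Rice, Efficient blind search: optimal power of detection under computational cost constraints, Ann. Appl. Stat. 3 (2009) 38--60.

\bibitem{Dergachev} V.~Dergachev, On blind searches for noise dominated signals: a loosely coherent approach, Class. Quantum Grav. 27 (2010) 205017.

\bibitem{Shamir} O.~Shamir, Fundamental limits of online and distributed algorithms for statistical learning and estimation, in: Proc. NIPS, 2014.

\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, D.~P. Woodruff, Communication lower bounds for statistical estimation problems via a distributed data processing inequality, in: Proc. STOC, 2016.

\bibitem{GHPS} S.~Garg, J.~Hastings, C.~Pabbaraju, V.~Sharan, A unified approach to memory-sample tradeoffs for detecting planted structures, arXiv:2603.00770 (2026).

\bibitem{Raz} R.~Raz, Fast learning requires good memory: a time-space lower bound for parity learning, in: Proc. FOCS, 2016.

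\bibitem{GKLR} S.~Garg, P.~K. Kothari, P.~Liu, R.~Raz, Memory-sample lower bounds for learning parity with noise, in: Proc. APPROX/RANDOM, 2021.

\bibitem{HLV} E.~Haramaty, C.~H. Lee, E.~Viola, Bounded independence plus noise fools products, SIAM J. Comput. 47 (2018) 493--523.

\bibitem{FK} M.~A. Forbes, Z.~Kelley, Pseudorandom generators for read-once branching programs, in any order, in: Proc. FOCS, 2018.

\bibitem{KK} M.~Kapralov, D.~Krachun, An optimal space lower bound for approximating MAX-CUT, in: Proc. STOC, 2019.

\bibitem{IMR} R.~Impagliazzo, C.~Moore, A.~Russell, An entropic proof of Chang's inequality, SIAM J. Discrete Math. 28 (2014) 173--176.

\bibitem{BDG} J.~Bourgain, C.~Demeter, L.~Guth, Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three, Ann. of Math. 184 (2016) 633--682.

\bibitem{PS} M.~Pramanik, A.~Seeger, $L^p$ regularity of averages over curves and bounds for associated maximal operators, Amer. J. Math. 129 (2007) 61--103.

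\bibitem{BGHS} D.~Beltran, S.~Guo, J.~Hickman, A.~Seeger, Sobolev improving for averages over curves in $\mathbb R^4$, Adv. Math. 393 (2021) 108089.

\bibitem{Demeter} C.~Demeter, Fourier Restriction, Decoupling, and Applications, Cambridge University Press, 2020.

\end{thebibliography}
\end{document}
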